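\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{\LARGE\bf Collision Avoidance in Locally Known Incompressible Wind:\\ Airspeed Set by the Shear, Not by Wind Speed or Fleet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the airspeed that $N$ planar agents need in order to stay a distance $d$ apart forever in a spatially varying wind of arbitrary strength. If the mean wind is known, has gradient at most $L$ and divergence at least $-\kappa$, and the agents start at least $120d$ apart, the worst-case airspeed is of order $Ld+\kappa d\sqrt N$. In incompressible wind it therefore depends neither on the wind speed nor on $N$, and we attain it with a distributed protocol for constant-speed unicycles with turning radius of order $d$. Each agent uses only the nearby wind and synchronous messages from within a distance of order $d$, and tolerates small bounded disturbances and estimation errors. The agents converge to within $d$ of well-separated goals if each could converge alone, from every state, with a small fraction of its airspeed. For $\kappa>0$ the protocol uses global communication. We also prove that no deterministic distributed protocol with bounded speed, range and message rate is safe for all $N$ if the true wind is incompressible but the reported wind only approximates it, however closely. The constants of the protocol are explicit but very large.
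\end{abstract}

\section{Introduction}

Distributed motion planning asks for collision-free trajectories that each agent can compute from what it sees nearby. Feedback protocols such as \cite{panagou} are attractive because they scale with the number of agents. For aircraft, balloons and marine vehicles, scalability has a physical side as well: the actuation that safety requires should not grow with the fleet, even when the surrounding fluid moves much faster than the vehicles.

Garg, Han and Panagou \cite{ghp} extend the semi-cooperative protocol of \cite{panagou} to noisy measurements and a stochastic wind of known mean. Their safety analysis uses the fact that a wind common to all agents drops out of every inter-agent distance. They name two directions for further work: a mean wind with a spatial distribution, and input constraints of the kind met in fixed-wing aircraft. Taken together, these remove the cancellation. A straining wind pushes agents together, and in a large fleet an agent that gives way to one neighbor moves towards another. The obvious remedies are expensive. Cancelling the wind takes an airspeed equal to the wind speed. Holding a rigid formation against a strain of rate $L$ takes an airspeed of order $L$ times its diameter, hence at least of order $Ld\sqrt N$.

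One line of work treats wind as a disturbance to be overcome. In \cite{gp} it is counteracted by finite-time estimators and controllers, and in \cite{cole} a thrust reserve is kept against a wind of bounded magnitude. In \cite{hoischen} the agents may be slower than the current, and safety is proved under a condition that compares each agent's actuation with the difference between its own flow and the average velocity of the other agents. Fixed-wing collision avoidance with local information is studied, without wind, in \cite{pallottino,squires}. For a single slow agent, \cite{bin} shows that every point can be reached in a fast, bounded, incompressible flow of small mean drift. We know of no earlier guarantee of separation with an airspeed independent of both the wind speed and the fleet size.

A second line of work concerns points carried by an area-preserving flow. Lax \cite{lax} approximated measure-preserving maps by permutations of small cubes, and this suggests that a central planner could keep a fleet on a grid. His permutation comes from a global matching, and its numerical relatives are also nonlocal \cite{mclachlan,gm}. Recently, Despr\'es and Geshkovski \cite{dg} kept advected particles separated by a Lloyd correction. They start near a minimizer of a global energy, and their gain depends on the whole configuration and on the maximal flow speed.

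In this paper each agent carries a virtual parcel of air of fixed area. The wind stretches the parcels but cannot make them overlap, and we show that they can be made round again by a purely local computation. The contributions are: (i) a protocol that keeps constant-speed unicycles safe for all time with an airspeed of order $Ld+\kappa d\sqrt N$, and that is distributed when $\kappa=0$; (ii) a proof that, under this protocol, the agents inherit the ability of a lone agent to converge to well-separated goals or to visit arbitrary ones; (iii) a matching lower bound on the airspeed for all deterministic controllers; and (iv) a proof that deterministic distributed protocols fail for large $N$ when the reported wind is only approximately incompressible. These are scaling laws. The constants are far too large for flight.

Several ingredients are borrowed. Loitering inside a reserved disc appears in \cite{pallottino}, priorities in \cite{erdmann}, and straight-line motion along a least-squares assignment in \cite{capt}. Bounded flows are used to produce bounded-displacement matchings in \cite{marks}. The proof of (iv) is an indistinguishability argument in the spirit of gradient clock synchronization \cite{fan}.

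Section~\ref{model} gives the model. Section~\ref{design} presents the protocol and proves safety and convergence. Section~\ref{limits} proves the two lower bounds, and Section~\ref{concl} concludes.

\section{Modeling and Problem Statement}\label{model}

Consider agents $i\in\{1,\dots,N\}$ with positions $r_i\in\R^2$, headings $\theta_i$ and dynamics
\begin{equation}\label{dyn}
\begin{aligned}
r_i(t)&=r_i(0)+\int_0^t\big(u\,\eta_i+\bar w(s,r_i)\big)\,ds+n_i(t),\\
\dot\theta_i&=\omega_i,\qquad \eta_i=(\cos\theta_i,\sin\theta_i)^T .
\end{aligned}
\end{equation}
The airspeed $u$ is constant and the turn rate $\omega_i$ is the only input. The field $\bar w$ is the mean wind, and the unknown continuous path $n_i$, with $n_i(0)=0$, is the displacement caused by all other disturbances. The fleet is \emph{safe} if $\|r_i(t)-r_j(t)\|\ge d$ for all $t\ge0$ and $i\ne j$. We write $J$ for the counterclockwise rotation by $\pi/2$.

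For $L>0$ and $0\le\kappa\le2L$, let $\W(L,\kappa)$ be the class of locally bounded fields $\bar w(t,x)$, measurable in $t$ and $C^1$ in $x$, such that
\[
\|\partial\bar w/\partial x\|\le L,\qquad \dv\bar w\ge-\kappa .
\]
There is no bound on $\|\bar w\|$. The class $\W(L,0)$ contains every incompressible wind with shear at most $L$.

\begin{assumption}\label{info}
The agents have distinct indices, a common frame and a common clock, and they compute exactly and instantaneously. At time $t$, agent $i$ can evaluate $\bar w(t,\cdot)$ within distance $R_c$ of its position. At the times $t_k=kT$ it exchanges one message with each agent within distance $R_c$. If $\kappa>0$, the agents also know $N$ and every message reaches all agents.
\end{assumption}

\begin{assumption}\label{err}
With $\varepsilon=1/200$, the state estimates satisfy $\|\hat r_i-r_i\|\le\varepsilon d$ and $|\hat\theta_i-\theta_i|\le\varepsilon$. Moreover, $\|n_i(t)-n_i(s)\|\le\varepsilon d$ whenever $s$ and $t$ lie in the same interval $[md/u,(m+1)d/u]$, $m=0,1,\dots$
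\end{assumption}

Any unknown residual wind of magnitude at most $\varepsilon u$ is thus allowed, and white gusts are treated in Corollary~\ref{white}. The analysis in \cite{ghp} also rests on bounds for the estimation errors. Here they are hypotheses, since a filter driven by Gaussian noise meets them only with high probability over a finite horizon.

The mission of agent $i$ is expressed by a \emph{guide} $z_i$, a virtual lone agent with
\begin{equation}\label{guide}
\dot z_i=\bar w(t,z_i)+a_i(t),\qquad\|a_i\|\le V .
\end{equation}
The agent chooses $a_i$ as it likes, ignoring all others, and declares itself \emph{active} or \emph{inactive}. The protocol may reset the guide at the times $t_k$. If only safety is wanted, take $V=0$. The parameters are
\begin{equation}\label{par}
\begin{gathered}
\frac1T=2L+5\kappa\sqrt N+\frac{V}{800\,d},\\
u\ge3\cdot10^7\,\frac dT,\qquad R_c=1.4\cdot10^5\,d .
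\end{gathered}
\end{equation}
The required airspeed is therefore at most an absolute constant times $Ld+\kappa d\sqrt N+V$. For $\kappa=0$, no parameter depends on $N$.

\section{Robust Coordination: Design and Analysis}\label{design}

The design has two steps. We first construct reference points $p_i(t)$ that stay apart and move slowly relative to the mean wind. We then make each unicycle circle its reference point. Throughout this section the unit of length is $100d$, so that $d=0.01$, $R_c=1400$ and $VT\le8$. We put
\[
\Lambda=440,\qquad \delta=\kappa T\le\frac1{5\sqrt N}.
\]

\subsection{Design of the reference motion}

Besides $p_i$ and $z_i$, agent $i$ stores a compact set $P_i$, its \emph{parcel}. At the start $t_k$ of every round the following will hold:
\begin{itemize}
\item[(I1)] $\|p_i-p_j\|\ge0.4$ for $i\ne j$.
\item[(I2)] $P_i$ has area at least $1-\delta$ and lies within distance $2$ of $p_i$. Different parcels intersect in zero area.
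\item[(I3)] $\|z_i-p_i\|\le160$.
\end{itemize}
Initially $p_i=z_i=\hat r_i+\frac d2J\hat\eta_i$, and $P_i$ is the disc of area $1$ centered there. If the agents start at least $120d$ apart, the centers are more than $1.18>2/\sqrt\pi$ apart, so (I1)--(I3) hold.

Fix a round $[t_k,t_{k+1}]$. Below, $p_i,z_i,P_i$ without an argument denote values at $t_k$. Let $\Phi_t$ be the flow of $\bar w$ from $t_k$ to $t$. Since $LT\le1/2$, Gronwall's inequality shows that $\Phi_t$ and $\Phi_t^{-1}$ are $2$-Lipschitz. By Liouville's formula, $\det D\Phi_t\ge e^{-\kappa T}\ge1-\delta$. We plan paths $\gamma_i$ with $\gamma_i(t_k)=p_i$ as if there were no wind, and set
\begin{equation}\label{ref}
p_i(t)=\Phi_t(\gamma_i(t)).
\end{equation}
In these coordinates the guide is $\zeta_i(t)=\Phi_t^{-1}(z_i(t))$. Its speed is at most $2V\le16/T$.

\smallskip\noindent\textbf{Roles.}
Two agents are \emph{neighbors} if $\|p_i-p_j\|\le\Lambda$. An active agent is a \emph{first leader} if it has no active neighbor of smaller index. Any other active agent is a \emph{second leader} if all its active neighbors of smaller index are first leaders. Two leaders of the same kind are never neighbors. All remaining agents are \emph{followers}, and they reset $z_i:=p_i$.

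An agent with no neighbor is called \emph{free}, whatever its role. It uses
\begin{equation}\label{free}
\gamma_i(t)=\zeta_i(t)+\frac{t_{k+1}-t}{T}\,(p_i-z_i),
\end{equation}
and its \emph{cell} is the disc of area $1$ centered at $\gamma_i(t_{k+1})$.

The rest of the construction involves only the agents that are not free. They go through five stages of duration $T/5$, moving at constant speed within each stage.

\smallskip\noindent\textbf{Stages 1 and 2: right of way.}
Let $\varrho_1=0.2$ and $\varrho_2=0.1$. At the start of stage $m$ the agents are at least $2\varrho_m$ apart, so the open discs of radius $\varrho_m$ around them are disjoint. Each leader of the $m$th kind follows the segment from $p_i$ to $z_i$. Where the segment crosses the disc of another agent, the leader goes around along the shorter arc (counterclockwise in a tie). If $z_i$ lies in such a disc, the leader stops on reaching that disc. All other agents wait.

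This path has length at most $80\pi<252$. It stays within $\varrho_m$ of the segment and at least $\varrho_m$ from every waiting agent. Two moving agents stay at least $\Lambda-2\cdot160.2$ apart. Hence stage $m$ maintains the separation $\varrho_m$, which for $m=1$ is what stage 2 requires. The positions $p_i'$ after stage 2 satisfy
\begin{equation}\label{prime}
\|p_i'-p_i\|\le160,\qquad\|p_i'-z_i\|\le0.4,
\end{equation}
and $p_i'=p_i$ for followers.

\smallskip\noindent\textbf{Fluxes between blocks.}
Partition the plane into half-open squares $Q_b$ of side $40$, called \emph{blocks}, with centers $c_b\in40\mathbb Z^2$. Let $N_b$ be the number of agents with $p_i'\in Q_b$. As a bookkeeping device, we deliver one unit of mass to each $p_i'$.

A mass $1-\delta$ is spread uniformly over $P_i$. From each $x\in P_i$ it travels to $p_i'$, first horizontally and then vertically. If $\delta>0$, the remaining mass $\delta$ comes from infinity. Call a row of blocks \emph{heavy} if it contains more than $50\sqrt N$ of the points $p_j'$. The remaining mass arrives from below along the column of $p_i'$ if the row of $p_i'$ is heavy, and from the left along that row otherwise.

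For blocks $b,b'$ sharing an edge, let $F_{b'b}=-F_{bb'}$ be the net mass that passes from $Q_{b'}$ into $Q_b$.

\begin{lemma}\label{flux}
We have $|F_{b'b}|\le100$ and $N_b\le1600+\sum_{b'}F_{b'b}$.
\end{lemma}
\begin{proof}
By (I2), the mass spread over the parcels has total density at most $1$. So $Q_b$ initially holds mass at most $1600$. It finally holds $N_b$, which gives the second claim.

Fix an edge. Each route crosses it at most once. A follower's route stays within $2$ of its starting point. If it crosses the edge in a given direction, it therefore starts in a fixed $44\times2$ rectangle on one side of the edge. Thus the followers' parcels contribute at most $88$ to $|F_{b'b}|$.

A route from a leader's parcel stays within $162$ of its starting point, hence within $164$ of $p_i$. Since $2\cdot164+40<\Lambda$, at most one leader of each kind sends such mass across the edge. This contributes at most $2$.

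It remains to count the mass from infinity. The followers in a block have their parcels in a $44\times44$ square, so there are at most $44^2/0.8=2420$ of them. By \eqref{prime}, a block contains at most one leader of each kind. Hence $N_b\le2500$. There are at most $\sqrt N/50$ heavy rows, so a column serves at most $50\sqrt N$ agents. By definition, so does a row. The contribution is at most $50\sqrt N\,\delta\le10$.
\end{proof}

\smallskip\noindent\textbf{Sectors and cells.}
The fluxes are real numbers, and we do not round them. Instead we move the block boundaries so that each block gains exactly the area that it imports.

First replace each horizontal edge by a symmetric tent with the same endpoints. The tent points into the exporting block and encloses area $|F_{b'b}|$. By Lemma~\ref{flux}, its height is at most $5$ and its slope is at most $1/4$. The rows of blocks become strips of thickness between $30$ and $50$. Next, slide each vertical cut of a strip towards the exporting block until it has swept area $|F_{b'b}|$. It moves by at most $10/3$.

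This turns $Q_b$ into a \emph{sector} $S_b$ of area $1600+\sum_{b'}F_{b'b}\ge N_b$. Different sectors have disjoint interiors. With the origin at $c_b$,
\begin{equation}\label{sector}
S_b=\{(x,y):x_0\le x\le x_1,\ f^-(x)\le y\le f^+(x)\}.
\end{equation}
Here $-x_0,x_1\in[50/3,70/3]$, and the functions $f^+$ and $-f^-$ are $\frac14$-Lipschitz with values in $[15,25]$.

\begin{lemma}\label{cells}
The sector $S_b$ is star-shaped about $c_b$. It contains at least $N_b$ polygons of area $1$ with disjoint interiors, called cells. Each cell has a point $q$, its slot, such that the cell contains the disc of radius $0.4$ around $q$ and lies within distance $1$ of $q$.
\end{lemma}
\begin{proof}
Let $(x,y)\in S_b$ and $\lambda\in[0,1]$. Since $f^+(x)\ge|x|/4$,
\[
f^+(\lambda x)\ge f^+(x)-(1-\lambda)|x|/4\ge\lambda f^+(x)\ge\lambda y .
\]
The same argument applies to $f^-$, so $S_b$ is star-shaped.

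Divide $[x_0,x_1]$ into $\lfloor x_1-x_0\rfloor\ge33$ equal intervals. Move every division point other than $x_0$, including $x_1$, to the left until the area of $S_b$ on its left is an integer. Each point moves by less than $1/30$. We obtain vertical slabs of integer area and of width in $[0.96,1.07]$. Their total area is the integer part of the area of $S_b$, which is at least $N_b$.

Let $g=f^+-f^-$. Cut a slab of area $m$ along the graphs of $f^-+jg/m$, $j=1,\dots,m-1$. These graphs are $\frac14$-Lipschitz, and each piece has area $1$. On the slab, $g\ge30$ varies by at most $0.54$, so it is within $1.8\%$ of its mean. The height $g/m$ of each piece therefore lies in $[0.9,1.1]$.

Let $q$ be the midpoint of the central vertical segment of a piece. Relative to $q$, the piece contains
\[
\{|x|\le0.48,\ |y|+|x|/4\le0.45\}
\]
and lies in $\{|x|\le0.54,\ |y|\le0.69\}$. Since $0.4\sqrt{17}/4<0.45$, both inclusions follow.
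\end{proof}

\smallskip\noindent\textbf{Stage 3: gather.}
An agent with $p_i'\in Q_b$ moves along $c_b+\lambda(p_i'-c_b)$, with $\lambda$ decreasing from $1$ to $1/2$.

\smallskip\noindent\textbf{Stage 4: match.}
The agents of block $b$ move in straight lines to distinct points $c_b+\frac12(q-c_b)$, where $q$ ranges over the slots of $S_b$. The assignment minimizes the sum of the squared distances traveled, with ties broken lexicographically. Let $q_i$ be the slot assigned to agent $i$. Its cell becomes the cell of agent $i$.

\smallskip\noindent\textbf{Stage 5: spread.}
Agent $i$ moves along $c_b+\lambda(q_i-c_b)$, with $\lambda$ increasing from $1/2$ to $1$.

\smallskip
At the end of the round, every agent, free or not, takes the image of its cell under $\Phi_{t_{k+1}}$ as its new parcel.

\begin{lemma}\label{round}
If (I1)--(I3) hold at $t_k$, they hold at $t_{k+1}$. During the round, $\|\gamma_i(t)-p_i\|\le223$ and
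\begin{gather}
\|p_i(t)-p_j(t)\|\ge2.4\,d\qquad(i\ne j),\label{sep}\\
\|\dot p_i(t)-\bar w(t,p_i(t))\|\le2520/T\quad\text{a.e.}\label{speed}
\end{gather}
\end{lemma}
\begin{proof}
In stages 3--5 an agent stays in $c_b+[-24,24]\times[-25,25]$, hence within $\sqrt{44^2+45^2}<63$ of $p_i'$. With \eqref{prime}, this gives $\|\gamma_i-p_i\|\le223$. By \eqref{free}, a free agent stays within $160+16=176$ of $p_i$.

No stage has length above $252$, and a free agent has speed at most $176/T$. Thus $\|\dot\gamma_i\|\le1260/T$. Differentiating \eqref{ref} gives $\dot p_i=\bar w(t,p_i)+D\Phi_t\,\dot\gamma_i$, and \eqref{speed} follows.

For \eqref{sep} it suffices to show that $\|\gamma_i-\gamma_j\|\ge0.048$. A free agent stays at least $\Lambda-176-223=41$ from every other agent. Stages 1 and 2 maintain the separation $0.1$.

In stage 3, let $p_i'\in Q_b$ and $p_j'\in Q_{b'}$, where possibly $b=b'$. Then
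\[
\gamma_i-\gamma_j=\lambda(p_i'-p_j')+(1-\lambda)(c_b-c_{b'}).
\]
Since $(p_i'-p_j')^T(c_b-c_{b'})\ge0$, the norm is at least $0.1\lambda\ge0.05$.

In stage 4, each agent stays in the square of half-side $12.5$ around its block center, so agents of different blocks are at least $15$ apart. For two agents of one block, let $\xi$ and $\xi'$ be their initial and final relative positions. Then $\|\xi\|\ge0.05$ and $\|\xi'\|\ge0.4$. Exchanging their slots cannot lower the cost, so $\xi^T\xi'\ge0$, as in \cite{capt}. For $\tau\in[0,1]$,
\begin{align*}
\|(1-\tau)\xi+\tau\xi'\|^2&\ge0.05^2(1-\tau)^2+0.4^2\tau^2\\
&\ge\frac{0.05^2\cdot0.4^2}{0.05^2+0.4^2}>0.048^2 .
\end{align*}

In stage 5, scale every cell by $\lambda$ about its block center. By star-shapedness, the scaled cells stay in their own sectors, so their interiors are disjoint. The scaled cell of agent $i$ contains the disc of radius $0.4\lambda$ around $\gamma_i$. The separation is therefore at least $0.4$.

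At $t_{k+1}$, all cells have area $1$ and disjoint interiors. Each contains the disc of radius $0.4$ around $\gamma_i(t_{k+1})$ and lies in the disc of radius $1$. Applying $\Phi_{t_{k+1}}$ gives (I1) and (I2). For a free agent, $\gamma_i(t_{k+1})=\zeta_i(t_{k+1})$. For any other agent, \eqref{prime} gives
\[
\|\gamma_i(t_{k+1})-\zeta_i(t_{k+1})\|\le63+0.4+16<80 .
\]
Applying $\Phi_{t_{k+1}}$ gives (I3).
\end{proof}

\subsection{Extension to unicycles under disturbances}

Let $\hat s_i$ be the number $(\hat r_i-p_i(t))^T\hat\eta_i$, clipped to $[-d/4,d/4]$. The turn rate of agent $i$ is
\begin{equation}\label{omega}
\omega_i=\frac{u}{d/2-\hat s_i}\in\Big[\frac{4u}{3d},\frac{4u}{d}\Big].
\end{equation}
The turning radius is thus never below $d/4$. Vehicles with a larger turning radius or larger position errors are covered by increasing $d$.

\begin{lemma}\label{track}
Let Assumption~\ref{err} hold. Suppose that $p_i(0)=\hat r_i(0)+\frac d2J\hat\eta_i(0)$ and $\|\dot p_i-\bar w(t,p_i)\|\le G$, where $Ld+G\le u/100$. Then, under \eqref{omega}, $\|r_i(t)-p_i(t)\|\le0.7d$ for all $t\ge0$.
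\end{lemma}
\begin{proof}
We drop the index $i$. Let $\bar n$ be the piecewise linear interpolant of $n$ at the multiples of $d/u$. Then $\|n-\bar n\|\le\varepsilon d$ and $\|\dot{\bar n}\|\le\varepsilon u$. The error
\[
e=r+\tfrac d2J\eta-p-(n-\bar n)
\]
is absolutely continuous, and $\|e(0)\|\le1.5\varepsilon d$.

As long as $\|e\|\le0.1d$, we have $\|r-p\|\le0.7d$ and $|(\hat r-p)^T\hat\eta-e^T\eta|\le3\varepsilon d$. In particular, the clipping is inactive. Since $\frac{d}{dt}J\eta=-\omega\eta$ and $u-\omega d/2=-\omega\hat s$,
\begin{gather*}
\dot e=-\omega\,(e^T\eta)\,\eta+f,\\
\|f\|\le3\varepsilon d\omega+Ld+G+\varepsilon u\le0.027\,d\omega .
\end{gather*}
The last step uses $u\le\frac34d\omega$.

Put $e_1=e^T\eta$, $e_2=e^TJ\eta$ and $E=(e_1^2-e_1e_2+e_2^2)^{1/2}$. Then $E$ is a norm of $(e_1,e_2)$, with $\|e\|/\sqrt2\le E\le\sqrt{3/2}\,\|e\|$. When $f=0$,
\[
\dot e_1=\omega(e_2-e_1),\qquad \dot e_2=-\omega e_1,
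\]
and a direct computation gives $\frac{d}{dt}E^2=-\omega E^2$. In general, therefore,
\[
\dot E\le-\tfrac\omega2E+\sqrt{3/2}\,\|f\|\le\tfrac\omega2\,(0.067d-E).
\]
Since $E(0)<0.01d$, we get $E\le0.067d$ and $\|e\|<0.095d$. By continuity, $\|e\|$ never reaches $0.1d$.
\end{proof}

\subsection{Safety Analysis}

\begin{theorem}\label{safe}
Let $\bar w\in\W(L,\kappa)$, let Assumptions~\ref{info} and~\ref{err} hold with the parameters \eqref{par}, and let the agents start at least $120d$ apart. Then, for all guidance inputs \eqref{guide}, the agents can implement \eqref{ref} and \eqref{omega}, and
\[
\|r_i(t)-r_j(t)\|\ge d\qquad\text{for all }t\ge0,\ i\ne j .
\]
If $\kappa=0$, the protocol is distributed and does not depend on $N$.
\end{theorem}
\begin{proof}
Lemma~\ref{round} applies in every round by induction. With $G=2520/T=252000\,d/T$ and $Ld\le d/(2T)$, condition \eqref{par} gives $Ld+G\le u/100$. Lemma~\ref{track} and \eqref{sep} then give $\|r_i-r_j\|\ge2.4d-1.4d=d$.

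It remains to check that each agent has the data to compute its reference. The message of agent $j$ at $t_k$ contains its index, its activity flag and $(p_j,z_j,P_j)$. If $\kappa>0$, all agents receive all messages. Let $\kappa=0$, so that no mass comes from infinity.

The role of agent $j$ depends only on the agents within $2\Lambda$ of $p_j$. Its path in stage 1 depends only on its neighbors. Its path in stage 2 depends on its role and on the stage-1 paths of agents that start within $321$ of $p_j$, and these are neighbors. Hence the path of $j$ up to $p_j'$ is determined by the messages from within $2\Lambda$ of $p_j$.

In stages 3--5, agent $i$ needs the points $p_j'$ in its own block. It also needs the fluxes on the edges of that block and of the two blocks beside it in the same row. All these edges lie within $90$ of $p_i'$. An agent $j$ that contributes to such a flux therefore satisfies
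\[
\|p_j-p_i\|\le164+90+160<\Lambda,
\]
and the same holds for an agent in the same block. So the plan and the cell of agent $i$ are determined by the messages from within $3\Lambda=1320$ of $p_i$. By Lemma~\ref{track}, the senders are within $R_c$ of $r_i$.

Finally, agent $i$ evaluates $\Phi_t(x)$ only for $\|x-p_i\|\le224$. For $t_k\le s\le t$, such a trajectory satisfies $\|\Phi_s(x)-p_i(s)\|\le2(224+223)<R_c-d$. Hence only wind values available under Assumption~\ref{info} are used, and no forecast is needed.
\end{proof}

\begin{corollary}\label{white}
In Theorem~\ref{safe}, replace the condition on $n_i$ by the following: the $n_i$ are planar Brownian motions with covariance at most $\sigma^2I$ per unit time, arbitrarily correlated with each other. Then the fleet is safe on $[0,H]$ with probability at least
\[
1-4N\Big\lceil\frac{uH}{d}\Big\rceil\exp\Big(-\frac{\varepsilon^2ud}{16\sigma^2}\Big).
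\]
\end{corollary}
\begin{proof}
Apply the reflection principle to each coordinate of $n_i$ on an interval of length $d/u$. The probability that $n_i$ moves more than $\varepsilon d/2$ from its starting value is at most $4\exp(-\varepsilon^2ud/(16\sigma^2))$. Take a union bound over the agents and the first $\lceil uH/d\rceil$ intervals. Outside this event Assumption~\ref{err} holds on all these intervals, and the proof of Theorem~\ref{safe} applies up to time $H$.
\end{proof}

\begin{remark}
The wind need not be smooth. Let $w$ be continuous and incompressible, with $\|w(t,x)-w(t,y)\|\le\Delta$ whenever $\|x-y\|\le d$. Its mollification $\bar w$ at scale $d$ lies in $\W(C\Delta/d,0)$ for an absolute constant $C$, and $\|w-\bar w\|\le\Delta$. The difference is absorbed by $n_i$ once $u\ge\Delta/\varepsilon$. So, up to a constant, the largest wind difference across one safety distance is enough airspeed for a fleet of any size.
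\end{remark}

\subsection{Analysis of convergence to goal locations}

A leader's guide is not reset, so it moves as a lone agent would. The next theorem uses this to pass from one agent to the fleet. Goals may move, since a slow agent cannot in general hold a fixed position in a fast wind.

\begin{theorem}\label{conv}
Let the hypotheses of Theorem~\ref{safe} hold.

(a) Let all agents be active and use feedback laws $a_i=\pi_i(t,z_i)$ with $\|\pi_i\|\le V$. Suppose that, from every initial time and point, \eqref{guide} has a solution, and that all solutions satisfy $\|z_i(t)-g_i(t)\|\to0$. Suppose also that the goals $g_i(t)$ are pairwise at least $R_c$ apart for all large $t$. Then, for every $i$,
\[
\limsup_{t\to\infty}\|r_i(t)-g_i(t)\|\le0.7d .
\]

(b) Let $V>0$. Suppose that $\bar w$ is continuous, bounded, incompressible and known in advance, and that
\begin{equation}\label{drift}
\lim_{\ell\to\infty}\,\sup_{t,x}\Big\|\frac1{\ell^2}\int_{[0,\ell]^2}\bar w(t,x+y)\,dy\Big\|=0 .
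\end{equation}
Then, for arbitrary fixed goals $g_i$, the guidance can be chosen so that every agent passes within $2\cdot10^4d$ of its goal in finite time. The wind may be arbitrarily faster than the agents.
\end{theorem}
\begin{proof}
(a) We show by induction on $m$ that agent $m$ is a leader in all sufficiently late rounds. Suppose this holds for agents $1,\dots,m-1$. Their guides are eventually never reset, so they converge to their goals. By (I3), at the start of each late round their reference points are within $161$ of their goals. These points are then at least $R_c-322>\Lambda$ apart, so each of these agents is a first leader. By the definition of the roles, agent $m$ is then a first or a second leader.

The same argument now shows that all guides converge, and that all agents are free leaders in all late rounds. After one such round, \eqref{free} gives $p_i(t)=z_i(t)$ from then on. Lemma~\ref{track} completes the proof.

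(b) We use \cite[Theorem 1.2]{bin}, with time rescaled. For a continuous, bounded, incompressible field that is locally Lipschitz in $x$ and satisfies \eqref{drift}, it states that \eqref{guide} can be steered from any point at any time to any other point, arriving at any sufficiently late prescribed time.

All agents start active. Each plans such a path to $g_i$ that arrives at the start of some round, and plans again after each reset. It becomes inactive for good when its guide arrives. The active agent of smallest index is always a first leader, so its guide is never reset and does arrive. At that moment $\|r_i-g_i\|\le161$, by (I3) and Lemma~\ref{track}. By induction, all agents arrive.
\end{proof}

For fixed goals and $\|\bar w\|\le V/2$, part (a) applies to a feed-forward law of the type used in \cite{ghp}:
\[
\pi_i(t,z)=-\bar w(t,z)-\frac V2\tanh\big(\|z-g_i\|\big)\frac{z-g_i}{\|z-g_i\|}.
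\]

\section{Limits of Coordination}\label{limits}

For the lower bounds we give the agents more freedom than \eqref{dyn} allows. They have exact measurements and obey
\begin{equation}\label{holo}
\dot r_i=v_i+w(t,r_i),\qquad\|v_i\|\le U,
\end{equation}
where $w$ is the true wind.

\subsection{The airspeed is optimal in order}

\begin{theorem}\label{lower}
Let $N\ge2$. Suppose that a deterministic causal controller, which may be centralized and may know the entire current wind field, keeps \eqref{holo} safe from some initial configuration for every $w\in\W(L,\kappa)$. Then
\[
U\ge\tfrac1{16}\big(Ld+\kappa d\sqrt N\big).
\]
\end{theorem}
\begin{proof}
Fix $\tau>0$. We define the wind successively on the intervals $[k\tau,(k+1)\tau)$. Let $\xi_k=r_1(k\tau)-r_2(k\tau)$ and $h=\xi_k/\|\xi_k\|$, and take $w=L(I-2hh^T)x$ on the $k$th interval. This wind is incompressible and has gradient of norm $L$. Variation of constants gives
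\[
\|\xi_{k+1}\|\le e^{-L\tau}\|\xi_k\|+2U(e^{L\tau}-1)/L .
\]
Hence $d\le\limsup_k\|\xi_k\|\le2Ue^{L\tau}/L$. Letting $\tau\to0$ gives $Ld\le2U$.

If $\kappa>0$, take $w=-\kappa x/2$. Then $\limsup_t\|r_i(t)\|\le2U/\kappa$ for all $i$. The discs of radius $d/2$ around the agents have disjoint interiors, so comparing areas gives $\sqrt N\,d/2\le2U/\kappa+d/2$. For $N\ge2$ this implies $\kappa d\sqrt N\le14U$. Adding the two bounds proves the claim.
\end{proof}

Theorem~\ref{safe} with $V=0$ and Theorem~\ref{lower} show that the least sufficient airspeed is of order $Ld+\kappa d\sqrt N$.

\subsection{An accurate wind report is not enough}

Theorem~\ref{safe} allows the true wind to deviate from an incompressible model. We now exchange the roles: the true wind $w$ is incompressible, and the reported wind $\bar w$ is only close to it.

A \emph{distributed protocol} with parameters $(U,R,T)$, where $R\ge d$ and $T>0$, is defined as follows. Agent $i$ knows its index, the whole initial configuration, and its own past trajectory. At time $t$ it observes $\bar w(t,\cdot)$ within distance $R$ of its position. At each time $t_k=kT$, $k\ge1$, it receives from every agent within distance $R$ everything that this agent knew just before $t_k$. Its input $v_i$ is any deterministic causal function of these data. We assume that, given the fields and the messages received, the motion of each agent exists and is unique. Protocols that ignore $\bar w$ and treat the wind as an unknown disturbance are included.

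\begin{theorem}\label{horizon}
For all $U,T,L,\Delta>0$ and $R,s\ge d$ there is an $N$ with the following property. Let $N$ agents start on a square grid of spacing $s$ and use any distributed protocol with parameters $(U,R,T)$. Then there are fields $w$ and $\bar w$, both $L$-Lipschitz in $x$, with
\[
\dv w=0,\qquad\sup\|w-\bar w\|\le\Delta,
\]
under which two agents come closer than $d$.
\end{theorem}
\begin{proof}
We compare three runs of the protocol. Put $\nu=U+R/T$, and let $\alpha\in(0,1/2]$ be a small number to be fixed at the end. Choose an integer $K$ with $(K+1)^\alpha\ge5s/d$, and set
\[
t_*=(K+1)T,\qquad A(t)=(1-t/t_*)^\alpha,\qquad m=\lceil Ut_*/s\rceil .
\]
The agents start at the $N=(2m+1)^2$ points of $s\mathbb Z^2\cap[-ms,ms]^2$. We will use
\begin{equation}\label{int}
A(t)\int_t^{t_*}\frac{d\tau}{A(\tau)}=\frac{t_*-t}{1-\alpha}\le2(t_*-t).
\end{equation}

\emph{Run 1: uniform compression.} On $[0,t_K]$, let the true and the reported wind both be
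\[
w^0(t,x)=-\frac{\alpha}{t_*-t}\,x .
\]
The comoving positions $y_l=r_l/A$ satisfy $\|\dot y_l\|\le U/A$. By \eqref{int}, they stay in $[-3ms,3ms]^2$. Divide this square into $(2m)^2<N$ squares of side $3s$. At time $t_K$, two agents $i,j$ lie in the same small square, so
\begin{equation}\label{coll}
\|r_i(t_K)-r_j(t_K)\|<5sA(t_K)\le d .
\end{equation}
Let $c(t)=A(t)y_i(t_K)$. This is a trajectory of $w^0$.

\emph{Run 2: compression near $c(t)$ only.} Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\ell(t)=3\nu(t_*-t)$, and let the true and the reported wind both be
\[
\bar w(t,x)=\dot c(t)-\frac{\alpha}{t_*-t}\,\chi\Big(\frac{\|x-c(t)\|}{\ell(t)}\Big)\big(x-c(t)\big).
\]
This field equals $w^0$ within distance $\ell(t)$ of $c(t)$. Below, $C$ denotes absolute constants. Since $t_*-t\ge T\ge d/\nu$,
\begin{equation}\label{small}
\|\bar w-\dot c\|\le6\alpha\nu,\qquad\|\partial\bar w/\partial x\|\le C\alpha\nu/d .
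\end{equation}

For $0\le k<K$ and $t\in[t_k,t_{k+1}]$, let $D_k(t)$ be the closed disc with center $c(t)$ and radius
\[
A(t)\Big(\int_t^{t_K}\frac{U\,d\tau}{A(\tau)}+\sum_{n=k+1}^{K}\frac{R}{A(t_n)}\Big).
\]
Because $1/A$ is increasing, \eqref{int} bounds this radius by $2\nu(t_*-t)$. Also $R\le\nu(t_*-t)$. Hence $\bar w=w^0$ on the $R$-neighborhood of $D_k(t)$. For $k\ge1$, the $R$-neighborhood of $D_k(t_k)$ is exactly $D_{k-1}(t_k)$.

We claim that an agent which is in $D_k(t_{k+1})$ at time $t_{k+1}$ in either run has the same trajectory in both runs up to $t_{k+1}$, and the same knowledge before the exchange at $t_{k+1}$.

Near $D_k(t)$ the comoving speed of an agent is at most $U/A$ in both runs, and this is the rate at which the comoving radius of $D_k(t)$ decreases. So, in the run in question, the agent was in $D_k(t)$ throughout $[t_k,t_{k+1}]$. It therefore felt and observed only wind values that are common to both runs. For $k=0$ the claim follows by uniqueness. For $k\ge1$, the agent is in $D_{k-1}(t_k)$ at time $t_k$, so by induction it has the same history in both runs. Any agent within $R$ of it at time $t_k$, in either run, is also in $D_{k-1}(t_k)$ and has the same history in both. The messages received at $t_k$ thus coincide, and the claim again follows by uniqueness.

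The disc $D_{K-1}(t_K)$ has radius $R\ge d$ and contains agents $i$ and $j$ in run 1. Hence \eqref{coll} also holds in run 2.

\emph{Run 3: an incompressible true wind.} Let $r_l(t)$ now denote the trajectories of run 2. Let $t^\circ\le t_K$ be the first time at which their least pairwise distance equals
\[
\max\{d/2,\ \|r_i(t_K)-r_j(t_K)\|\}<d .
\]
For $t\le t^\circ$, put $b_l(t)=\bar w(t,r_l(t))-\dot c(t)$ and
\begin{gather*}
\psi_l(t,x)=\chi\big(8\|x-r_l\|/d\big)\,(J^{-1}b_l)^T(x-r_l),\\
w(t,x)=\dot c(t)+\sum_lJ\nabla\psi_l(t,x).
\end{gather*}
Then $\dv w=0$. The eddies $J\nabla\psi_l$ are supported in discs of radius $d/4$ with disjoint interiors, so $w(t,r_l)=\bar w(t,r_l)$ for every $l$. By \eqref{small},
\[
\|w-\bar w\|\le C\alpha\nu,\qquad\|\partial w/\partial x\|\le C\alpha\nu/d .
\]
Set both fields to zero after $t^\circ$.

With true wind $w$ and reported wind $\bar w$, the trajectories of run 2 still solve the closed loop on $[0,t^\circ]$. Two agents are therefore closer than $d$ at time $t^\circ$. The choice $\alpha=\min\{\frac12,\min(\Delta,Ld)/(C\nu)\}$ gives the required bounds on both fields.
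\end{proof}

The fleet in this proof is exponentially large in $\nu/\min(\Delta,Ld)$, so the theorem limits guarantees that are uniform in $N$, rather than fleets of moderate size. The true wind in run 3 is within $C\alpha\nu$ of the uniform wind $\dot c(t)$. The agents are thus defeated by a report whose error is comparable to that of a spatially constant one. An error around an incompressible model is harmless by Theorem~\ref{safe}, whereas an arbitrarily small compression in the model can accumulate before the agents can agree to correct it.

\section{Conclusions and Future Work}\label{concl}

We showed that, in a known wind with shear $L$ and divergence at least $-\kappa$, a planar fleet that starts sufficiently spread out needs an airspeed of order $Ld+\kappa d\sqrt N$ to stay safe, whatever the strength of the wind. For an incompressible model this airspeed is independent of $N$ and is attained with local information. For deterministic distributed protocols, a small error in the model cannot replace its incompressibility.

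Several questions remain. The constants in \eqref{par} have not been optimized and are too large for practical use. We give no bound on the convergence time in Theorem~\ref{conv}. We do not know whether the optimal airspeed for $\kappa>0$ can be attained without global communication, or whether randomization can circumvent Theorem~\ref{horizon}. Obstacles and three-dimensional flight are also left open.

\end{document}
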